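# Predictability Composes by a Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictability, introduced by Lu and Sridharan, measures what a release teaches an attacker who already holds a shard of the dataset. They ask for a composition theorem like that of differential privacy (DP). We show that linear composition is false, even when one algorithm is their calibrated Gaussian mechanism and the other is a differentially private bit. We then find the law that replaces it, for large datasets over a finite domain. Let an arbitrary algorithm have relative predictability $\kappa$. Publishing an uncorrelated model with calibrated noise level $\sigma$ raises this to at most $\kappa^{\sigma^2/(1+\sigma^2)}$. Enlarging the shard from a fraction $\alpha$ to a fraction $\beta$ raises it to at most $\kappa^{\alpha(1-\beta)/(\beta(1-\alpha))}$. Both bounds hold, and are attained, up to logarithmic factors. For $d$-dimensional models there is a threshold at $\sigma^2\asymp\sqrt d$. Above it, a dimension-free power law holds. Below it, two releases of negligible predictability can together be almost as revealing as the whole dataset.

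## 1 Introduction

A privacy guarantee has to survive later events. More models are trained on the same data, and breaches turn out larger than expected. DP handles such events through composition and group privacy, under which its parameter grows linearly.

Lu and Sridharan [10] propose *predictability* as a finer measure. An attacker holds part of the dataset and tries to answer sensitive queries about the other individuals. Predictability is the improvement in those answers that a release makes possible. For noisy empirical risk minimization (ERM), they bound it through the canonical correlation between the query and the loss gradient, and they design a calibrated Gaussian noise scheme. When the correlation vanishes, so does the asymptotic predictability.

Their composition theorem is a chain rule. One of its terms is the gain from the second algorithm given the first, so it does not combine two separate guarantees. They leave DP-style composition open. *If an algorithm has small predictability, how large can it become once a calibrated model is also published? How large can it become if the attacker obtains a larger shard?*

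These questions have a common answer. We measure predictability relative to that of publishing the entire dataset, so that it is a number $\kappa\in[0,1]$. We prove the following.

- **A power law for every algorithm (Theorem 4.1).** Further Gaussian releases and a change of shard size turn $\kappa$ into at most $\kappa^s$, up to logarithms, plus a term linear in the predictabilities of those releases. The exponent $s$ is explicit.
- **A matching lower bound (Theorem 4.2).** One bit that is $O(N^{-1/2})$-DP on $N$ records attains the exponent. Linear composition therefore fails at every noise level, even without adaptivity.
- **A threshold in the dimension (Theorem 5.1).** An uncorrelated calibrated release in dimension $d$ can raise a predictability of $e^{-cd/\sigma^4}$ almost to $1$. The order $d/\sigma^4$ is optimal.

We work with a finite domain, squared loss, random shards and the uniform prior, and let $N\to\infty$. We do not assume a Bernstein–von Mises theorem for the algorithm.

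### 1.1 Related Work

The closest work is [10], and we know of no composition bound for predictability beyond its chain rule. Other notions that restrict the attacker's knowledge can fail to compose [6, 9]. For Pufferfish privacy, Song, Wang and Chaudhuri [15] prove composition for a particular mechanism. Bai et al. [2] give examples of complete collapse, together with conditions that prevent it. Our results describe an intermediate behavior, in which one algorithm is unrestricted and the degradation has an exact exponent.

Our tools are classical. Hölder estimates for the backward heat equation, and their proof by analyticity, come from the theory of ill-posed problems [8, 11]. Polyanskiy, Suresh and Wu [12] use the three-lines theorem to obtain sharp exponents in population recovery. Dithering counts to compare them with Gaussians follows Carter [3]. Our high-dimensional example is a wiretap code in the sense of Wyner [16], analyzed by soft covering [4, 7]. The same $\sqrt d$ scale occurs in sample amplification [1].

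## 2 Relative Predictability

Let $\mathcal X=\{0,\dots,D\}$. We represent a histogram by the frequencies of $1,\dots,D$, a point of the simplex $\mathcal S\subset\mathbb R^D$. Put $\Sigma(P)=\operatorname{diag}(P)-PP^\top$. Additive constants do not affect predictability, so we identify a query $q:\mathcal X\to\mathbb R$ with the vector $(q(i)-q(0))_{i=1}^D$.

**Assumption 2.1.** The $N$ records of $S$ are i.i.d. from a distribution drawn uniformly from $\mathcal S$. The core knowledge $C(S)$ consists of the values of $n=\lfloor\alpha N\rfloor$ records sampled without replacement, where $0<\alpha<1$. The family $\mathcal Q$ is bounded and contains both a constant and a nonconstant query.

Under this prior, the histogram $T$ of $S$ is uniform over all histograms of $N$ records. The condition on $\mathcal Q$ covers the binary queries, balls of linear queries and Lipschitz queries considered in [10]. It also covers all binary queries about one sensitive attribute.

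**Definition 2.2 (Relative Predictability).** Let $\Pi$ be uniform on the uncompromised records, and let $\hat\theta^*$ denote the Bayes estimator of $q(x)$ for $x\sim\Pi$. For an algorithm $B$, put
$$\gamma_\alpha(B)=\mathbb E\,\sup_{q\in\mathcal Q}\ \mathbb E_{x\sim\Pi}\Big[(\hat\theta^*_{q\mid C(S)}-q(x))^2-(\hat\theta^*_{q\mid C(S),B(S)}-q(x))^2\Big].$$
With $\mathrm{Id}(S)=S$, the relative predictability of $B$ is
$$\kappa_\alpha(B)=\limsup_{N\to\infty}\ \gamma_\alpha(B)/\gamma_\alpha(\mathrm{Id})\in[0,1].$$

The algorithm may depend arbitrarily on $N$, and composed algorithms use independent randomness. As in [10], the supremum over queries is inside the expectation. Where [10] takes a supremum over $S$, we average over the prior that defines the Bayes estimators. The counterexample of Theorem 4.2 works under both conventions.

Write $v_\alpha=(1-\alpha)/\alpha$. The shard estimates $T$ with asymptotic covariance $v_\alpha\Sigma(T)/N$.

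**Definition 2.3 (Gaussian Release).** A Gaussian release is $A(S)=\lambda(T)+\mathcal N(0,\Gamma(T)/N)$. On the interior of $\mathcal S$, the statistic $\lambda$ is $C^2$ with values in $\mathbb R^d$, and $\Gamma$ is continuous and positive definite. Let $\Lambda$ be the Jacobian of $\lambda$, and let $V=\Lambda\Sigma\Lambda^\top$. The release

- has *noise level* $\sigma$ at $\alpha$ if $\Gamma\succeq\sigma^2v_\alpha V$ throughout the interior;
- is *calibrated* if equality holds;
- is *uncorrelated with* $\mathcal Q$ if $\Lambda\Sigma q=0$ throughout the interior, for all $q\in\mathcal Q$.

For ERM, $V=\mathbb E[\nabla^2\ell]^{-1}\mathbb E[\nabla\ell\,\nabla\ell^\top]\mathbb E[\nabla^2\ell]^{-1}$. A calibrated release is therefore the scheme of [10, Section 4.3]. The variance computation there measures noise in units of the shard's sampling variance, and we make that factor $v_\alpha/N$ explicit.

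Being uncorrelated means having canonical correlation zero. For an example in any dimension, take $D=d+1$ and $q(x)=\mathbf 1\{x=0\}$. Let $\lambda$ list the frequencies of $1,\dots,d$ among the nonzero records.

## 3 A Gaussian Model for Arbitrary Algorithms

An arbitrary algorithm need not correspond to a moment condition, so the method of [10] does not apply to it. We instead approximate only the shard and the Gaussian releases.

Let $\widehat T$ be the histogram of the shard, and put
$$h=h_\alpha=\sqrt{v_\alpha/N},\qquad Z_N=\frac{T-\mathbb E[T\mid\widehat T]}{h},\qquad G(z,m)=\sup_{q\in\mathcal Q}\big(2\langle q,z\rangle\langle q,m\rangle-\langle q,m\rangle^2\big).$$
Then $0\le G(z,m)\le G(z,z)$. The attacker's error in estimating the uncompromised histogram is a fixed multiple of $Z_N$. The bias–variance decomposition thus gives
$$\frac{\gamma_\alpha(B)}{\gamma_\alpha(\mathrm{Id})}=\frac{\mathbb E\,G(Z_N,\mathbb E[Z_N\mid\widehat T,B])}{\mathbb E\,G(Z_N,Z_N)}.\tag{1}$$

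Let $X$ be $T$ plus an independent uniform point of $[-\frac1{2N},\frac1{2N})^D$. Given $T$, the shard is independent of $S$. Hence every algorithm may be treated as a Markov kernel applied to $X$. Conversely, an algorithm can implement any such kernel.

Group the small cubes of side $1/N$ into cubical *cells* of side $r=\lceil N^{2/3}\rceil/N$. A cell is *inner* if it lies in $\mathcal S$ at distance at least $\eta_N$ from the boundary. Let $P$ be the center of the cell containing $X$. Given an inner cell, $X$ is uniform on it.

**Definition 3.1 (Cell Model).** Regard an inner cell as the torus $\mathbb R^D/r\mathbb Z^D$. Take independent $Z\sim\mathcal N(0,\Sigma(P))$ and $\xi\sim\mathcal N(0,\Gamma(P)/v_\alpha)$, independent of $(X,B)$. Put $Y=X-hZ$ on the torus and $R=\Lambda(P)Z+\xi$. Define
$$g_\alpha(B,A)=\mathbb E\,G(Z,\mathbb E[Z\mid Y,R,B]),\qquad g^*=\mathbb E\,G(Z,Z).$$
These are functions of $P$, which we set to zero on the other cells. Either of $A$ and $B$ may be absent.

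**Lemma 3.2 (Reduction).** *If $\eta_N\to0$ slowly enough, then, uniformly over algorithms $B$,*
$$\frac{\gamma_\alpha(B,A)}{\gamma_\alpha(\mathrm{Id})}=\frac{\mathbb E_P\,g_\alpha(B,A)}{\mathbb E_P\,g^*}+o(1).$$
*The denominator on the right has a positive limit.*

We usually *whiten* a cell by a linear change of coordinates, so that $Z\sim\mathcal N(0,I)$ and $Y=X-Z$ on a torus $\mathbb R^D/L$. A query $q$ becomes $a=\Sigma^{1/2}q$. A Gaussian release is described by
$$J=v_\alpha\Sigma^{1/2}\Lambda^\top\Gamma^{-1}\Lambda\Sigma^{1/2}.$$
These matrices add under composition. Noise level $\sigma$ means $J\preceq\sigma^{-2}I$. For a calibrated release, $\sigma^2J$ is a projection of rank $d$. For an uncorrelated release, $Ja=0$.

Let $m_A=\mathbb E[Z\mid R]$ and $Z'=Z-m_A$. Then $Z'\sim\mathcal N(0,\Omega)$ with $\Omega=(I+J)^{-1}$, and $R$ is independent of $(X,Z',B)$. Therefore
$$\mathbb E[Z\mid Y,R,B]=m_A+\mathbb E[Z'\mid X-Z',B],\qquad\operatorname{Cov}(m_A)=J(I+J)^{-1}.\tag{2}$$
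An uncorrelated release thus has $\kappa_\alpha(A)=0$. It still sharpens the attacker's view of $X$, as a larger shard would.

### 3.1 Predictability as a Seminorm

Let $\mu_B$ be the conditional law of $X$ given $B$. For $f\in L^1(\mathbb R^D;\mathbb C)$, define
$$\|f\|_B=\mathbb E\int_{\mathbb R^D/L}\Big|\int\sum_{l\in L}f(x-y+l)\,\mu_B(dx)\Big|\,dy.$$
This seminorm is translation invariant and is at most $\|f\|_1$. Convolution with a finite measure increases it by at most the factor given by the total variation norm of that measure. If $Z$ has density $\phi$, Bayes' rule gives
$$\mathbb E\big|\mathbb E[\psi(Z)\mid X-Z,B]\big|=\|\psi\phi\|_B.\tag{3}$$
Let $\phi_t$ be the density of $\mathcal N(0,tI)$. For standard Gaussian $Z$, put
$$F_t(b)=\sqrt t\,\|\partial_b\phi_t\|_B=\mathbb E\big|\mathbb E[\langle b,Z\rangle\mid X-\sqrt tZ,B]\big|.$$

**Lemma 3.3 (Linearization).** *Let $Z\sim\mathcal N(0,I)$, let $e$ be a unit vector, and put $Z_1=\langle e,Z\rangle$ and $m_1=\mathbb E[Z_1\mid X-Z,B]$.*

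1. *For an absolute constant $C$, we have $F_1(e)\le C\,\mathbb E|Z_1m_1|\le C\,\mathbb E(2Z_1m_1-m_1^2)_+$.*
2. *If a random variable $w$ has $\mathbb Ew^2\le1$ and $\mathbb E|w|\le F\le1$, then $\mathbb E|Z||w|\le C_DF\sqrt{\log(\mathrm e/F)}$. With $Z_1$ in place of $Z$, the constant is absolute.*

So predictability agrees, up to a logarithm, with a seminorm of a derivative of the heat kernel. Improving the attacker's view runs the heat equation backward.

**Lemma 3.4 (Extrapolation).** *Let $|b|\le1$, $0<s\le1$ and $\delta=F_t(b)$. Then*
$$F_{st}(b)\le \mathrm e\,\delta^s\log^{(D+1)/2}(\mathrm e/\delta).$$

Expressions of this form are read as zero at $\delta=0$.

## 4 Composition with Gaussian Releases

Fix $\alpha,\beta\in(0,1)$. Let $A_1,\dots,A_k$, with $k\ge0$, be Gaussian releases with noise levels $\sigma_1,\dots,\sigma_k$ at $\beta$. Put
$$s=\min\Big\{1,\ \frac{v_\beta}{v_\alpha}\cdot\frac1{1+\sum_i\sigma_i^{-2}}\Big\}.$$

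**Theorem 4.1 (Power Law).** *There is a constant $C$, depending only on $D,\mathcal Q,\alpha,\beta$ and the $\sigma_i$, such that every algorithm $B$ with $\kappa=\kappa_\alpha(B)$ satisfies*
$$\kappa_\beta(B,A_1,\dots,A_k)\le C\Big(\kappa^s\log^{D/2+1}(\mathrm e/\kappa)+\sum_{i=1}^k\kappa_\beta(A_i)\Big).$$

The main cases are as follows.

| Situation | Exponent $s$ | Comment |
|---|---|---|
| $k=0$, $\beta>\alpha$ | $\frac{\alpha(1-\beta)}{\beta(1-\alpha)}$ | Going from a third of the data to half takes a square root |
| $\beta=\alpha$, $k$ releases of level $\sigma$ | $\frac{\sigma^2}{\sigma^2+k}$ | Releases accumulate in the exponent |
| $v_\beta/v_\alpha\ge1+\sum_i\sigma_i^{-2}$ | $1$ | Certifying $B$ against a larger shard gives nearly linear composition |

### 4.1 The Exponent Is Optimal

**Theorem 4.2 (Lower Bound).** *Suppose that $s<1$ and that the $A_i$, if any, are calibrated releases of one statistic uncorrelated with $\mathcal Q$. In particular, $\kappa_\beta(A_1,\dots,A_k)=0$. There is $c>0$ such that, for every sufficiently small $\delta>0$, some one-bit algorithm $B$ satisfies*
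$$\kappa_\alpha(B)\le\delta,\qquad\kappa_\beta(B,A_1,\dots,A_k)\ge\frac{c\,\delta^s}{\log^{D+1}(1/\delta)}.$$
*For large $N$, this algorithm is $\varepsilon$-DP with $\varepsilon=O(\sqrt{\log(1/\delta)/N})$. Both inequalities also hold if the numerator in Definition 2.2 takes a supremum over $S$.*

The bit has a bias that oscillates with the histogram at frequency $\omega$, measured on the scale of the sampling error. The attacker's uncertainty damps the oscillation by $\mathrm e^{-\omega^2/2}$. After the further releases, or with the larger shard, the damping is only $\mathrm e^{-s\omega^2/2}$.

**Remark 4.3 (Adaptive choices).** Suppose that after seeing $B$, an analyst picks $k$ releases from a fixed finite list, each as a function of the earlier outputs. On the event that a given sequence is picked, the posterior is the same as if that sequence had been fixed. Since $G\ge0$, we may sum Theorem 4.1 over the possible sequences. If they all obey a budget on $\sum_i\sigma_i^{-2}$, the bound holds with the exponent for that budget. The sum of predictabilities then runs over the list, and $C$ also depends on $k$ and the list.

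**Remark 4.4 (A single query).** Let $\kappa^q$ refer to the family $\{q\}$, which Assumption 2.1 excludes, and let $\kappa$ refer to $\{0,q\}$. Cauchy–Schwarz gives $\kappa^q\le\kappa\le2\sqrt{\kappa^q}$. For uncorrelated releases, Theorem 4.1 therefore gives a power law for $\kappa^q$ with exponent $s/2$. The bit of Theorem 4.2 has $\kappa^q_\alpha(B)=O(\delta^2)$ by (6) below. So the exponent for $\kappa^q$ cannot exceed $s$, and linear composition fails here too.

## 5 High-Dimensional Releases

The constant and the logarithmic factor in Theorem 4.1 depend on the dimension. At a fixed noise level, some such dependence is unavoidable.

**Theorem 5.1 (Dimension Threshold).** *There are absolute constants $c,C>0$ with the following property. Let $q$ be a nonconstant binary attribute and $\mathcal Q=\{0,1,q,1-q\}$. Let $A$ be a $d$-dimensional calibrated release, uncorrelated with $\mathcal Q$, with noise level $\sigma\ge4$ at $\alpha$.*

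1. *Every algorithm $B$ satisfies*
$$\kappa_\alpha(B,A)\le C\,\mathrm e^{16d/\sigma^4}\kappa_\alpha(B)^{1/4}.$$
2. *Some algorithm $B$ satisfies*
$$\kappa_\alpha(B)\le C\mathrm e^{-cd/\sigma^4},\qquad\kappa_\alpha(B,A)\ge1-C\mathrm e^{-cd/\sigma^4}.$$

Thus $\sigma^2=\Omega(\sqrt d)$ is necessary and sufficient for a dimension-free composition guarantee. For the release on its own, the attenuation factor $(1+\sigma^2)^{-1/2}$ of [10] does not depend on $d$. Making it safe alongside other algorithms costs a further factor of order $\sqrt d$ in noise variance.

The algorithm in the second part perturbs the histogram by noise drawn from a fixed finite list of Gaussian samples. With the shard alone, the attacker cannot distinguish this from fresh Gaussian noise. With $A$ as well, the attacker identifies the sample and subtracts it.

## 6 Discussion and Conclusion

A predictability guarantee degrades by a power when the attacker's view improves. The exponent is the factor by which the attacker's variance shrinks, and it cannot be improved. In particular, a release with zero canonical correlation can weaken the guarantees of other algorithms.

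Our results take $N\to\infty$ with the domain fixed, and the upper bounds average over the prior. We have not proved finite-sample versions, or upper bounds for the supremum over datasets. We also leave open the exact exponent for a single query, which lies in $[s/2,s]$, and the case where $B$ is chosen after the Gaussian releases are seen.

## A Appendix

### A.1 Proofs from Section 3

#### A.1.1 Lemma 3.2, Reduction

**Lemma A.1.** *Let $(Z,O)$ and $(\tilde Z,\tilde O)$ be defined on one probability space, with $O$ and $\tilde O$ taking values in the same space. Suppose that $Z$ and $\tilde Z$ have bounded fourth moments, $\|Z-\tilde Z\|_2\to0$, and $p=\Pr[O\ne\tilde O]\to0$. Then*
$$\mathbb E\,G(Z,\mathbb E[Z\mid O])-\mathbb E\,G(\tilde Z,\mathbb E[\tilde Z\mid\tilde O])\to0,$$
*at a rate depending only on these quantities and $\mathcal Q$.*

**Proof.** Let $Z_K$ be the projection of $Z$ onto the ball of radius $K$. Write $f(O)=\mathbb E[Z_K\mid O]$ and $\tilde f(\tilde O)=\mathbb E[Z_K\mid\tilde O]$, with both functions bounded by $K$. Exchanging $O$ and $\tilde O$ changes a mean squared error by at most $4K^2p$. By optimality of $f$,
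$$\mathbb E|Z_K-f(\tilde O)|^2\le\mathbb E|Z_K-\tilde f(O)|^2+4K^2p\le\mathbb E|Z_K-\tilde f(\tilde O)|^2+8K^2p.$$
Orthogonality gives $\|f(\tilde O)-\tilde f(\tilde O)\|_2^2\le8K^2p$. Also $\|f(O)-f(\tilde O)\|_2^2\le4K^2p$ and $\|Z-Z_K\|_2=O(1/K)$.

Taking $K=p^{-1/4}$ shows that $\|\mathbb E[Z\mid O]-\mathbb E[\tilde Z\mid\tilde O]\|_2\to0$. The claim follows from Cauchy–Schwarz and
$$|G(z,m)-G(z',m')|\le C(|z|+|m|+|z'|+|m'|)(|z-z'|+|m-m'|).\qquad\square$$

**Proof of Lemma 3.2.** Under the uniform prior, $\mathbb E[T\mid\widehat T]=\widehat T+O(1/N)$. So $Z_N=(T-\widehat T)/h+O(N^{-1/2})$. Its fourth moment given $S$ is uniformly bounded, by Hoeffding's inequality for sampling without replacement.

Let $Y_N$ be $\widehat T$ plus an independent uniform point of $[-\frac1{2n},\frac1{2n})^D$. It carries the same information as $\widehat T$.

First let $T$ range over a fixed compact subset of the interior of $\mathcal S$. The hypergeometric mass function of the shard counts is a product of $\mathrm{Bin}(NT_i,n/N)$ mass functions, divided by the $\mathrm{Bin}(N,n/N)$ mass at $n$. The local de Moivre–Laplace theorem [5] and Scheffé's lemma show that the law of $Y_N$ given $X$ is uniformly within $o(1)$ of $\mathcal N(T,h^2\Sigma(T))$ in total variation.

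We also have $|X-T|=o(h)$, $|T-P|=O(r)$ and $r^2=o(h)$. In particular, $\lambda(T)=\lambda(P)+\Lambda(P)(X-P)+o(h)$. Hence we can couple, conditionally on $X$ and independently of $B$, so that with probability $1-o(1)$,
$$Y_N=X-hZ\ \text{ in }\mathbb R^D,\qquad A=\lambda(P)+\Lambda(P)(X-P)+h\xi.$$
If $\eta_N\to0$ slowly enough, this holds uniformly over inner cells. The other cells have total probability $o(1)$. On them, set $Y=X$, $Z=0$ and $R=0$.

Let $P_N$ be the center of the cell containing $Y_N$. If that cell is inner, put
$$R_N=\big(A-\lambda(P_N)-\Lambda(P_N)(Y_N-P_N)\big)/h,$$
and otherwise put $R_N=A$. Observing $(Y_N,R_N)$ is equivalent to observing $(Y_N,A)$.

View $Y$ as a point of its cell, so that it determines $P$. Since $h=o(r)$, the point $X-hZ$ stays in the cell of $X$ with probability $1-o(1)$. Thus $(Y_N,R_N,B)=(Y,R,B)$ with probability $1-o(1)$, and $\|Z_N-Z\|_2\to0$.

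None of these errors depends on $B$, so Lemma A.1 and (1) give the formula. Finally, $P$ converges in law to a uniform point of $\mathcal S$. Since $\mathcal Q$ contains a nonconstant query, $\mathbb E_Pg^*$ has a positive limit. $\square$

#### A.1.2 Lemma 3.3, Linearization

**Proof.** Let $H=2Z_1m_1-m_1^2$. Since $\mathbb EH=\mathbb Em_1^2$,
$$2\,\mathbb E|Z_1m_1|\le\mathbb E|H|+\mathbb EH=2\,\mathbb EH_+.\tag{4}$$
This holds for any conditional expectation $m_1$ of $Z_1$.

Write $O=(X-Z,B)$, $F=F_1(e)=\mathbb E|m_1|$ and $M_t=\mathbb E[\mathrm e^{tZ_1-t^2/2}\mid O]$. By (3) and translation invariance,
$$\mathbb E|M_t-1|=\|\phi_1(\cdot-te)-\phi_1\|_B\le|t|F.$$

Let $\mathcal E$ be the event $\mathbb E[|Z_1|\mid O]\le\mathrm e^{-8}$. Separating $z\le5$ from $z>5$ shows that $\mathrm e^z\le1+\mathrm e^5|z|+\mathrm e^{2z-5}$. So on $\mathcal E$,
$$\mathrm e^{1/2}M_1\le1+\mathrm e^{-3}+\mathrm e^{-3}M_2.$$
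This forces $M_2\ge5/4$ or $M_1\le3/4$. Markov's inequality gives $\Pr[\mathcal E]\le12F$.

On $\mathcal E$ we have $|m_1|\le\mathrm e^{-8}$. Off $\mathcal E$ we have $|m_1|\le\mathrm e^8|m_1|\,\mathbb E[|Z_1|\mid O]$. Therefore
$$F\le12\mathrm e^{-8}F+\mathrm e^8\,\mathbb E|Z_1m_1|,$$
which proves the first part with $C=2\mathrm e^8$.

For the second part, Cauchy–Schwarz gives
$$\mathbb E|Z||w|\le KF+\big(\mathbb E|Z|^2\mathbf 1\{|Z|>K\}\big)^{1/2}.$$
Take $K=C_D\sqrt{\log(\mathrm e/F)}$ and use the Gaussian tail bound. The same argument applies to $Z_1$. $\square$

#### A.1.3 Lemma 3.4, Extrapolation

**Proof.** By rescaling the torus, we may take $t=1$. For $\operatorname{Re}z>0$, let $\phi_z(x)=(2\pi z)^{-D/2}\mathrm e^{-|x|^2/(2z)}$. These kernels and their spatial derivatives are analytic $L^1$-valued functions of $z$, and $\phi_z*\phi_{z'}=\phi_{z+z'}$. Direct integration gives
$$\|\phi_z\|_1=\Big(\frac{|z|}{\operatorname{Re}z}\Big)^{D/2},\qquad\|\partial_b\phi_z\|_1\le\frac{\|\phi_z\|_1}{\sqrt{\operatorname{Re}z}}.$$

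Fix $0<\epsilon\le s$, and let $H(z)=(\epsilon/z)^{D/2}\partial_b\phi_z$ on the strip $\epsilon\le\operatorname{Re}z\le1+\epsilon$. Throughout the strip, $\|H(z)\|_B\le\epsilon^{-1/2}$. On its right edge, $\partial_b\phi_z=\partial_b\phi_1*\phi_{z-1}$, so
$$\|H(z)\|_B\le(|z-1|/|z|)^{D/2}\,\delta\le\delta.$$
Theorem A.2 gives $\|H(s)\|_B\le\epsilon^{-1/2}\delta^{s-\epsilon}$. Equivalently,
$$F_s(b)\le(s/\epsilon)^{(D+1)/2}\delta^{s-\epsilon}.$$
If $\delta>0$, take $\epsilon=s/\log(\mathrm e/\delta)$, for which $\delta^{-\epsilon}\le\mathrm e$. If $\delta=0$, take $\epsilon=s/2$. $\square$

### A.2 Proofs from Section 4

Write $A=(A_1,\dots,A_k)$, $s_1=v_\beta/v_\alpha$ and $s_2=(1+\sum_i\sigma_i^{-2})^{-1}$.

#### A.2.1 Theorem 4.1, Power Law

**Proof.** Rescale $\mathcal Q$ so that every query has variance at most $1/D$ under every distribution. This leaves $\kappa$ unchanged and ensures $g^*\le1$.

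Fix an inner cell and whiten it at $\beta$. In these coordinates the $\alpha$-shard has variance $1/s_1$. Also $J=\sum_iJ_i$ and $\Omega\succeq s_2I$. All constants below are independent of the cell and of $B$.

*Reduction to finitely many directions.* Let $\mathcal K$ be the closure of $\{|a|a:a=\Sigma^{1/2}q,\ q\in\mathcal Q\}$. Choose a basis $(b_j)$ of its span, with $b_j\in\mathcal K$, that has maximal volume. By Cramer's rule, every element of $\mathcal K$ has coefficients in $[-1,1]$ in this basis. Hence
$$G(Z,m)\le2|Z|\sum_j|\langle b_j,m\rangle|.\tag{5}$$
There are at most $D$ terms, and $|b_j|\le1$.

*The separate guarantees.* Let $b=|a|a$ for a nonzero whitened query $a$. Lemma 3.3, applied at $\alpha$ to $e=a/|a|$, gives
$$\delta_b:=F_{1/s_1}(b)\le C\,g_\alpha(B).$$
Centered jointly Gaussian variables satisfy $\mathbb E|UU'|\ge\frac2\pi\|U\|_2\|U'\|_2$. So (2) and (4) give
$$g_\beta(A_i)\ge\tfrac2\pi\big(b^\top J_i(I+J_i)^{-1}b\big)^{1/2}.$$
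Since $J_i\preceq\sigma_i^{-2}I$, it follows that
$$(b^\top Jb)^{1/2}\le C\sum_ig_\beta(A_i).$$
By continuity, these bounds hold for all $b\in\mathcal K$.

*The joint release.* Let $m=\mathbb E[Z\mid Y,R,B]$ and $O'=(X-Z',B)$. From (2) and $I=\Omega^{-1}-J$,
$$\langle b,m\rangle=\langle b,m_A\rangle-\mathbb E[\langle Jb,Z'\rangle\mid O']+w,\qquad w=\mathbb E[\langle\Omega^{-1}b,Z'\rangle\mid O'].$$
The first two terms each have second moment at most $b^\top Jb$, because $J\Omega\preceq J$ and $J\Omega J\preceq J$. By Cauchy–Schwarz, they contribute at most $C\sum_ig_\beta(A_i)$ to the expectation of (5).

For the last term, $\mathbb Ew^2\le1/s_2$. Let $\phi_\Omega$ be the density of $Z'$. It is the convolution of $\phi_{s_2}$ with a probability measure, so (3) gives
$$\mathbb E|w|=\|\partial_b\phi_\Omega\|_B\le F_{s_2}(b)/\sqrt{s_2}.$$
If $s_1s_2\le1$, Lemma 3.4 bounds $F_{s_2}(b)$ by $\mathrm e\,\delta_b^s\log^{(D+1)/2}(\mathrm e/\delta_b)$. Otherwise, convolution gives $F_{s_2}(b)\le\sqrt{s_1s_2}\,\delta_b$. In both cases, the second part of Lemma 3.3 applied to $\sqrt{s_2}\,w$ yields
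$$\mathbb E|Z||w|\le C\Psi(\delta_b),\qquad\Psi(x)=x^s\big(M+\log(1/x)\big)^{D/2+1}.$$
Here we fix $M>(D/2+1)/s$, which makes $\Psi$ increasing and concave on $[0,1]$.

Combining these estimates,
$$g_\beta(B,A)\le C\Big(\Psi(g_\alpha(B))+\sum_ig_\beta(A_i)\Big).$$
Average over cells, and apply Jensen's inequality and Lemma 3.2. $\square$

#### A.2.2 Theorem 4.2, Lower Bound

**Proof.** Fix an interior point $P_0$ and a nonconstant $q\in\mathcal Q$. Put $\Sigma_0=\Sigma(P_0)$ and $e=q/\sqrt{q^\top\Sigma_0q}$. Let $\omega$ be large. Constants below do not depend on $\omega$, and $o(1)$ refers to $N\to\infty$ with $\omega$ fixed.

If $k=0$, put $\nu=\omega e$. Otherwise choose $e'$ in the row space of $\Lambda(P_0)$ with $e'^\top\Sigma_0e'=1$, and put $\nu=e+\omega e'$. In this case $e^\top\Sigma_0e'=0$, because the statistic is uncorrelated with $q$.

Let $\nu_N$ be a nearest point to $\nu$ in $(2\pi h_\alpha/r)\mathbb Z^D$, so that $\nu_N\to\nu$. Let $\chi(t)=(1-\omega^2|t-P_0|)_+$. The algorithm outputs $b\in\{-1,1\}$ with probability
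$$\Pr[B=b\mid S]=\frac12+\frac b4\,\chi(T)\cos\frac{\langle\nu_N,T\rangle}{h_\alpha}.$$
These probabilities lie in $[\frac14,\frac34]$. Changing one record changes them by $O(\omega^2/N+\omega/\sqrt N)$. So $B$ is $O(\omega/\sqrt N)$-DP for large $N$.

We use the identity, valid for $U\sim\mathcal N(0,\Xi)$,
$$\mathbb E\big[U\cos(\theta+\langle\nu,U\rangle)\big]=-\Xi\nu\,\mathrm e^{-\nu^\top\Xi\nu/2}\sin\theta.$$

*The bit alone.* Let $m=\mathbb E[Z_N\mid\widehat T,B=b]$ for the $\alpha$-shard. For a phase $\theta$ determined by $\widehat T$,
$$\Pr[B=b\mid\widehat T]\;m=\frac b4\,\mathbb E\big[Z_N\chi(T)\cos(\theta+\langle\nu_N,Z_N\rangle)\bigm|\widehat T\big].$$
Given $\widehat T$, the uncompromised counts are Dirichlet-multinomial, and $Z_N$ has uniformly bounded conditional second moment. We may therefore replace $\chi(T)$ by $\chi(\widehat T)$ at cost $o(1)$.

On the support of $\chi$, the Dirichlet and multinomial central limit theorems show that $Z_N$ given $\widehat T$ is asymptotically $\mathcal N(0,\Sigma(\widehat T))$, uniformly in $\widehat T$. This support has radius $\omega^{-2}$, so $\nu^\top\Sigma(\widehat T)\nu=\omega^2+O(1)$ there. The identity now gives
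$$|m|\le C\omega\,\mathrm e^{-\omega^2/2}+o(1)\quad\text{uniformly in }\widehat T\text{ and }b.\tag{6}$$
We have $G(Z_N,m)\le C|Z_N||m|$, and $\mathbb E[|Z_N|\mid S]\le C$ for every $S$. Thus $\kappa_\alpha(B)\le C_1\omega\mathrm e^{-\omega^2/2}$, even with a supremum over $S$.

*The joint release.* Use the cell model at $\beta$, without whitening, in a cell with $\chi(P)>0$. The residual $Z'$ has covariance
$$\Xi(P)=\Sigma-(1-s_2)\,\Sigma\Lambda^\top V^{-1}\Lambda\Sigma,$$
where the second term is absent if $k=0$. This matrix is $C^1$ in $P$ and satisfies $\Xi q=\Sigma q$. If $k>0$, it also satisfies $e'^\top\Xi(P_0)e'=s_2$. Hence, for $|P-P_0|\le\omega^{-2}$,
$$\nu^\top\Xi\nu=s_2\omega^2+O(1),\qquad q^\top\Xi\nu\ge c.$$

In the kernel of $B$, we may replace $\chi(T)$ by $\chi(P)$, and $T$ by $X$ in the cosine, with uniform error $o(1)$. By the choice of $\nu_N$, the cosine is well defined on the torus. With $Y'=X-h_\beta Z'$, its argument is
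$$\langle\nu_N,Y'\rangle/h_\alpha+\sqrt{s_1}\,\langle\nu_N,Z'\rangle.$$
The first term is uniform modulo $2\pi$ and independent of $Z'$. The identity gives
$$\mathbb E\big|\mathbb E[\langle q,Z'\rangle\mid Y',B]\big|=\frac{\chi(P)\sqrt{s_1}}\pi\,(q^\top\Xi\nu)\,\mathrm e^{-s_1\nu^\top\Xi\nu/2}+o(1)\ge c\,\chi(P)\,\mathrm e^{-s\omega^2/2}-o(1).$$

We have $\langle q,Z'\rangle=\langle q,Z\rangle$, and its variance is bounded below near $P_0$. Apply (2), and then the first part of Lemma 3.3 after whitening $Z'$. This gives
$$g_\beta(B,A)\ge c\,\chi(P)\,\mathrm e^{-s\omega^2/2}-o(1).$$
The integral of $\chi$ is a constant times $\omega^{-2D}$. By Lemma 3.2,
$$\kappa_\beta(B,A)\ge c\,\omega^{-2D}\mathrm e^{-s\omega^2/2}.$$
A supremum over $S$ can only increase this. Choosing $\omega$ with $C_1\omega\mathrm e^{-\omega^2/2}=\delta$ gives $\omega^2\asymp\log(1/\delta)$ and completes the proof. $\square$

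### A.3 Proofs from Section 5

Put $s=\sigma^2/(1+\sigma^2)$. Whiten each cell so that the query lies along $e_1$ and $\sigma^2J$ projects onto the next $d$ coordinates. Then $Z'_1=Z_1$ and $Z'\sim\mathcal N(0,\operatorname{diag}(1,sI_d,I))$.

Write $\bar g=g_\alpha/g^*$, where $g^*=\operatorname{Var}_P(q)$. Then $\bar g=\mathbb E(2Z_1m_1-m_1^2)_+$, with $m_1$ the relevant posterior mean of $Z_1$. By Lemma 3.3, with absolute constants,
$$c\,\mathbb E|m_1|\le\bar g\le C\sqrt{\mathbb E|m_1|}.\tag{7}$$
By Lemma 3.2, relative predictability is asymptotically the average of $\bar g$ with weights proportional to $g^*$. It suffices to prove each bound in every inner cell, using Jensen's inequality for the first part.

#### A.3.1 Theorem 5.1, Upper Bound

**Proof.** Let $\psi_z$ be the Gaussian kernel with complex variance $z$ in the $d$ released coordinates and variance $1$ in the others. Put $H(z)=\partial_1\psi_z$. By (2) and (3), $\mathbb E|m_1|$ equals $F=\|H(1)\|_B\le1$ for $B$ alone, and $\|H(s)\|_B$ for $(B,A)$.

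Let $\varrho=8(1-s)$, which is at most $1/2$. On the disc $|z-1|\le\varrho$,
$$\|H(z)\|_B\le\Big(1+\frac{(\operatorname{Im}z)^2}{(\operatorname{Re}z)^2}\Big)^{d/4}\le\mathrm e^{d\varrho^2}.$$
On the slit $[1,1+\varrho]$, convolution gives $\|H(z)\|_B\le F$. Seen from $s$, the slit has harmonic measure $1-\frac4\pi\arctan(8^{-1/2})>\frac12$. Theorem A.2 gives
$$\|H(s)\|_B\le\mathrm e^{d\varrho^2/2}\sqrt F\le\mathrm e^{32d/\sigma^4}\sqrt F.$$
By (7), $\bar g(B,A)\le C\mathrm e^{16d/\sigma^4}\bar g(B)^{1/4}$. $\square$

#### A.3.2 Theorem 5.1, Lower Bound

**Proof.** Put $u=d/(7200\sigma^4)$, $x=d/(30\sigma^2)$ and $\tau=\mathrm e^u$. If $u<1$, a constant algorithm suffices once $C$ is large. So assume $u\ge1$, and note that $x\ge240u$.

*Two channels.* Consider two additive Gaussian channels on $\mathbb R^{d+1}$, both with input $\mathcal N(0,\tau^2I)$. The weak channel has noise covariance $\operatorname{diag}(\frac12,I_d)$, and the strong channel has $\operatorname{diag}(1,sI_d)$. Their mutual informations satisfy
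$$I_{\rm strong}-I_{\rm weak}\ge\frac d2\log\Big(1+\frac1{2\sigma^2}\Big)-\frac12\log2\ge5x-\frac12.$$

In either channel, let $\imath$ be the information density and $I$ its mean. Diagonalizing each coordinate writes $\imath-I$ as a sum of $d+1$ independent terms $\rho(U^2-U'^2)/2$. Here $U,U'$ are independent standard Gaussians, and $\rho\in[0,1]$ is the input–output correlation in that coordinate. For $|t|\le\frac12$, it follows that
$$\mathbb E\,\mathrm e^{t(\imath-I)}\le(1-t^2)^{-(d+1)/2}\le\mathrm e^{2dt^2}.$$
Taking $t=\pm x/(4d)$ bounds each of $\Pr[\imath\ge I+x]$ and $\Pr[\imath\le I-x]$ by $\mathrm e^{-x^2/(8d)}=\mathrm e^{-u}$.

Choose an integer $M$ with $0\le\log M-I_{\rm weak}-2x\le1$. Then
$$\log M-u\ge I_{\rm weak}+x,\qquad\log M+u\le I_{\rm strong}-x.$$
Add the two bounds of Theorem A.3, using the weak channel in the first and the strong channel in the second. We obtain a list of $M$ vectors whose uniform element $W$ has two properties.

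- The output of the weak channel on $W$ is within $5\mathrm e^{-u/2}$, in $L^1$, of its output on the Gaussian input.
- From the output of the strong channel, $W$ can be decoded with error probability at most $5\mathrm e^{-u/2}$.

*The algorithm.* Extend $W$ by zeros to $\mathbb R^D$. The algorithm $B$ outputs the cell of $X$ and, if the cell is inner, the point $X+W$ of its whitened torus.

The attacker learns $Z+W$ modulo $L$, together with $Y$, which is independent of $(Z,W)$. Since $\Sigma(P)\preceq I$, nonzero vectors of $L$ have length at least $r/h\to\infty$. So the shortest representative of $Z+W$ modulo $L$ equals $Z+W$ with probability $1-o(1)$. By Lemma A.1, we may treat the observation as $Z+W$, with an error $o(1)$ uniform over cells.

In the same way, by (2), the observation for $(B,A)$ is $Z'+W$. Coordinates beyond the first $d+1$ are independent of the rest and can be dropped.

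*The algorithm alone.* If $f$ is the density of $Z+W$, then $\mathbb E|m_1|=\|\partial_1f\|_1$. This density is the weak channel's output convolved with $\mathcal N(0,\frac12)$ in the first coordinate. The derivative of that one-dimensional density has $L^1$ norm less than $2$. For the Gaussian input, the corresponding $f$ has $\|\partial_1f\|_1\le1/\tau$. Therefore
$$\mathbb E|m_1|\le\mathrm e^{-u}+10\,\mathrm e^{-u/2},$$
and (7) gives $\bar g(B)\le C\mathrm e^{-u/4}+o(1)$.

*The joint release.* The observation $Z'+W$ is the output of the strong channel. Decoding $W$ recovers $Z_1$ except with probability $5\mathrm e^{-u/2}$. Clip the resulting estimate to $[-K,K]$, where $K=\mathrm e^{u/16}$. By Cauchy–Schwarz, its mean squared error is at most
$$\mathbb EZ_1^4/K^2+CK^2\mathrm e^{-u/4}\le C\mathrm e^{-u/8}.$$
The posterior mean does at least as well. Hence
$$\bar g(B,A)\ge1-\mathbb E(Z_1-m_1)^2\ge1-C\mathrm e^{-u/8}-o(1).\qquad\square$$

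### A.4 Helpful Theorems

**Theorem A.2 (Two-Constants Theorem [13, Section 4.3]).** *Let $H$ be analytic on a strip or a slit disc, continuous up to the boundary, with values in a Banach space. Suppose that $\|H\|\le M_0$ throughout, and that $\|H\|\le M_1\le M_0$ on a boundary set of harmonic measure $\theta$ at $z$. Then $\|H(z)\|\le M_1^\theta M_0^{1-\theta}$.*

The vector-valued form follows from the scalar one by Hahn–Banach. It applies to $\|\cdot\|_B$, which is the norm of a bounded linear image in an $L^1$ space. In the strip $\epsilon<\operatorname{Re}z<1+\epsilon$, the right edge has harmonic measure $\operatorname{Re}z-\epsilon$. In the unit disc slit along $[0,1)$, the slit has harmonic measure $1-\frac4\pi\arctan\sqrt y$ at $-y$. This follows by mapping to a half-disc with the square root.

**Theorem A.3 (Soft Covering [4, 7] and Random Coding [14]).** *Fix a channel and an input distribution, with information density $\imath=\log\frac{p(y\mid x)}{p(y)}$. Draw $M$ codewords independently from the input distribution, and transmit a uniformly chosen one. Let $\hat p$ be the resulting output density, and let $p_{\rm err}$ be the least probability of decoding error. For every $u>0$, averaging over the codewords,*
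$$\mathbb E\|\hat p-p\|_1\le2\Pr[\imath>\log M-u]+\mathrm e^{-u/2},\qquad\mathbb E\,p_{\rm err}\le\Pr[\imath\le\log M+u]+\mathrm e^{-u}.$$
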